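# Limits of (p,p)-Block Incoherence with Many Blocks: for p ≠ 2 the Welch Bound Is Tight Only at Perfect Squares

Claude

*Autonomous unpublished manuscript*

Abstract—**For a dictionary with $m$ rows and $K$ full-column-rank blocks of length $d$, the (p,p)-block mutual incoherence $M_{p,p}$ guarantees uniqueness of representations with fewer than $(1+(dM_{p,p})^{-1})/2$ active blocks. We ask how large $(dM_{p,p})^{-1}$ can be when $m/d\le R$, the number of blocks is arbitrarily large, and $d$ is free. The Welch bound gives $\sqrt R$. We improve it to $\lfloor\sqrt R\rfloor+\{\sqrt R\}^{2/r}$, where $r=\min(p,p/(p-1))$, and we construct dictionaries that reach $\lfloor\sqrt R\rfloor$ for all $p$ at once. Thus, for $p\ne2$, the Welch bound is tight in this regime exactly when $R$ is a perfect square, whereas for $p=2$ it is tight at every integer. The proof rests on an asymptotically sharp inequality for low-rank matrices with bounded off-diagonal entries. In the same regime, for every $p\ge1$ and $s\ge2$, the ratio $m/d$ needed to guarantee $s$ active blocks through $M_{p,p}$ has the exact threshold $(2s-1)^2$.**

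Keywords. Block-sparsity, Block Mutual Incoherence Constant (BMIC), Welch bound, frame potential, spatial coupling.

## I. Introduction

An underdetermined linear system

$$y=\Phi\beta,\qquad \Phi\in\mathbb R^{m\times n}, \tag{1}$$

can determine $\beta$ if $\beta$ is known to be sparse. In the block-sparse model, the $n=Kd$ entries of $\beta$ form $K$ blocks of length $d$, and at most $s$ blocks are nonzero. The simplest recovery conditions compare the blocks of $\Phi$ two at a time. Eldar, Kuppinger and Bölcskei [1] made this comparison in the spectral norm. Afdideh, Phlypo and Jutten [2] allowed any $p\to p$ operator norm and obtained a constant $M_{p,p}(\Phi)$. By their Theorem 3, a representation with $s$ active blocks is the unique block-sparsest one if

$$s<\frac{1+(dM_{p,p}(\Phi))^{-1}}{2}. \tag{2}$$

How much can (2) guarantee on the best dictionary, and does the answer depend on $p$?

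For $p=2$ this is a subspace packing problem. The Welch bound [3] extends to subspaces [4], [5] and limits $(dM_{2,2})^{-1}$ to about $\sqrt{m/d}$ when $K$ is large. A limit of the same order is known for verifiable conditions with other block norms [6]. These bounds do not distinguish between values of $p$.

In this paper, we fix an upper bound $R$ on $m/d$, let the number of blocks grow, and leave the block length free. We obtain three results.

1. For $1\le r<2$, we find the asymptotic minimum of $\sum|G_{ij}|^r$ over $n\times n$ matrices of rank at most $m$ with unit diagonal and off-diagonal entries bounded by $\mu$, as $n/m\to\infty$ (Theorem 1). The minimum depends on the fractional part of $1/\mu$.
2. For $p\ne2$, we deduce that the limit $\sqrt R$ can be reached if and only if $\sqrt R$ is an integer, with an explicit gap otherwise (Theorem 2).
3. For every $p$ and every $s\ge2$, condition (2) can hold with any number of blocks if $R>(2s-1)^2$, and only with boundedly many blocks if $R<(2s-1)^2$ (Theorem 3).

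The impossibility results hold for every block length. The constructions use blocks whose length grows with $K$.

## II. Block Incoherence with Many Blocks

Write $\Phi=[\Phi[1],\dots,\Phi[K]]$ with $\Phi[k]\in\mathbb R^{m\times d}$ and $K\ge2$. All blocks are assumed to have full column rank. This is needed for (2) to give uniqueness, since otherwise one block supports a kernel vector.

We write $\lfloor x\rfloor$ and $\{x\}$ for the integer and fractional parts of $x$. The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$. For square matrices we use the standard inequalities

$$\sum_i|X_{ii}|\le\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F,\qquad \|XY\|_*\le\|X\|_F\|Y\|_F. \tag{3}$$

**Definition 1** ([2]). *For $1\le p\le\infty$, the* **(p,p)-Block Mutual Incoherence Constant** *is given by*

$$dM_{p,p}(\Phi)=\max_{k\ne l}\|\Phi^\dagger[k]\Phi[l]\|_{p\to p}.$$

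**Definition 2.** *For $R\ge1$, the* **Attainable Incoherence** *$\Lambda_p(R)$ is the supremum of the numbers $\lambda>0$ with the following property: for every $K$, some dictionary with $K$ blocks, of some length $d$, has $m\le Rd$ and $dM_{p,p}\le1/\lambda$.*

**Definition 3.** *The* **$r$-Potential** *of a matrix $G$ is $S_r(G)=\sum_{i,j}|G_{ij}|^r$.*

### A. The Welch Bound for the Block Mutual Incoherence Constant

We first pass from the dictionary to a matrix with bounded entries.

**Lemma 1.** *Let $m\le Rd$, $dM_{p,p}(\Phi)\le\mu$ and $r=\min(p,p/(p-1))$, with $r=1$ for $p\in\{1,\infty\}$. Let $G$ be the $n\times n$ matrix with blocks $\Phi^\dagger[k]\Phi[l]$. Then $G$ has rank at most $m$, unit diagonal, and off-diagonal entries of modulus at most $\mu$. Moreover,*

$$S_r(G)\le n\big(1+(K-1)\mu^r\big),\qquad K\le R\big(1+(K-1)\mu^2\big). \tag{4}$$

*Proof.* The matrix $G$ factors through $\mathbb R^m$, and its diagonal blocks equal $I_d$. If $p\le2$, each column of an off-diagonal block has $\ell_r$-norm at most $\mu$. If $p\ge2$, the same holds for each row, by duality. This bounds the entries and $S_r(G)$.

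Since $r\le2$, it also gives $\|G\|_F^2\le n(1+(K-1)\mu^2)$. Finally, $n^2\le m\|G\|_F^2$ by (3). □

The second inequality in (4) is the Welch bound, and it gives $\Lambda_p(R)\le\sqrt R$. For $p=2$, a known construction of mutually unbiased measurements (see [7] for this notion) gives equality at integers. We recall it for comparison.

**Lemma 2.** *$\Lambda_2(R)=\sqrt R$ for every integer $R\ge1$.*

*Proof.* Let $X$ and $Z$ be the shift and clock matrices on $\mathbb C^R$, and put

$$W_k=Z^{\otimes(k-1)}\otimes X\otimes I^{\otimes(K-k)}.$$

The projection $P_k=R^{-1}\sum_{a=0}^{R-1}W_k^a$ onto the fixed space of $W_k$ has rank $R^{K-1}$. For $l\ne k$, the matrices $W_k,W_l$ commute up to a primitive $R$th root of unity. Hence $P_kW_l^aP_k=0$ for $0<a<R$, and $P_kP_lP_k=P_k/R$. Take as blocks real orthonormal bases of these fixed spaces, viewed as real subspaces. □

### B. A Sharp Bound on the Potential of a Low-Rank Matrix

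To improve on the Welch bound we use the first inequality in (4). We start with an estimate that ignores the bound on the off-diagonal entries. It is a standard consequence of Lewis's change of basis [8].

**Lemma 3.** *If $1<\rho\le2$ and $X$ is a square matrix of rank at most $m$, then*

$$\Big(\sum_i|X_{ii}|^{\rho/2}\Big)^2\le m\,S_\rho(X).$$

*Proof.* Write $X_{ij}=\langle x_i,y_j\rangle$, where the $y_j$ span a space of dimension at most $m$. Lewis's theorem states that, after an invertible linear change of the $y_j$,

$$\sum_{y_j\ne0}\|y_j\|_2^{\rho-2}y_jy_j^T=I.$$

We apply the dual change to the $x_i$. Taking traces gives $\sum_j\|y_j\|_2^\rho\le m$. Also,

$$\|x_i\|_2^2=\sum_{y_j\ne0}\|y_j\|_2^{\rho-2}X_{ij}^2\le\|x_i\|_2^{2-\rho}\sum_j|X_{ij}|^\rho,$$

so $\sum_i\|x_i\|_2^\rho\le S_\rho(X)$. Now use $|X_{ii}|\le\|x_i\|_2\|y_i\|_2$ and the Cauchy–Schwarz inequality. □

We will split each unit diagonal entry of $G$ into pieces of size at most about $\mu$, without increasing the rank and almost without increasing the potential. Lemma 3 is then applied to the split matrix. The pieces come from the next Lemma, which approximates $G$ using large, almost disjoint sets of indices.

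Put $\Delta=n/m$, so that $n^2/m=n\Delta$ and $\sqrt m\sqrt{n\Delta}=n$.

**Lemma 4.** *Let $1\le r<2$, $C\ge1$ and $0<\varepsilon<1$. There are constants $L,N$ such that, for every $\zeta>0$, there is $\delta>0$ with the following property.*

*Let $G$ be an $n\times n$ matrix of rank at most $m$, with entries in $[-1,1]$ and $S_r(G)\le Cn\Delta$. If $\Delta$ is large enough, there are a set $V$ of at least $(1-\varepsilon)n$ indices and a family of sets $T_c\subset V$ such that:*

*(a) every row and column of $H=G_{V\times V}$ has squared norm at most $L\Delta$;*

*(b) every index lies in at most $N$ sets $T_c$, and $|T_c|\ge\delta\Delta$ for all $c$;*

*(c) the matrix $U$ with columns $\mathbf 1_{T_c}/\sqrt{|T_c|}$ satisfies $\|U^TU-I\|_F\le\zeta\sqrt m$;*

*(d) the orthogonal projection $\Pi$ onto the range of $U$ satisfies $\|H-\Pi H\Pi\|_F\le\varepsilon\sqrt{n\Delta}$.*

*Proof.* We delete indices four times, at most $\varepsilon n/4$ each time. The numbers $n,m,\Delta$ keep their original values.

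*Step 1: sampling.* We have $\|G\|_F^2\le Cn\Delta$. Put $L=8C/\varepsilon$ and delete the indices whose row or column has squared norm above $L\Delta$. Call the remaining matrix $G_1$. This ensures (a).

Choose $0<\gamma<1$ and $t\ge1$ with $C\gamma^{2-r}+L/t\le\varepsilon^2/16$, and assume $\Delta\ge t$. Round the entries of $G_1$ towards zero to multiples of $\gamma$, obtaining $G'$. Each entry changes by at most $\min(\gamma,|G_{ij}|)$, so

$$\|G_1-G'\|_F^2\le C\gamma^{2-r}n\Delta.$$

Let $P$ be the orthogonal projection onto the row space of $G_1$. Then $G_1P=G_1$ and $\|P\|_F^2\le m$. We sample columns, in the manner of [9]. Put each index in a set $J$ independently with probability $t/\Delta$, and let

$$Y=\frac\Delta t\sum_{k\in J}G'e_ke_k^TP.$$

Since $\mathbb EY=G'P$, independence gives

$$\mathbb E\|Y-G_1\|_F^2\le\|(G'-G_1)P\|_F^2+\frac\Delta t\sum_k\|G'e_k\|_2^2\|Pe_k\|_2^2\le\frac{\varepsilon^2}{16}n\Delta.$$

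Define $Y'$ in the same way from the rows of $G'$, with the same $J$. By Markov's inequality, some $J$ satisfies

$$|J|\le4tm,\qquad \|Y-G_1\|_F,\ \|Y'-G_1\|_F\le\tfrac\varepsilon2\sqrt{n\Delta}. \tag{5}$$

For each row and column of $G'$ indexed by $J$, take the sets on which it has a given nonzero value. Let $\mathcal A$ be the indexed family of these level sets. The columns of $Y$ and the rows of $Y'$ lie in the span of their indicators, and this remains true when indices are deleted.

With $C_1=\max(16t/\gamma,L/\gamma^2)$, there are at most $C_1m$ sets, each of size at most $C_1\Delta$. Their total size is therefore at most $C_1^2n$. Delete the indices lying in more than $N=\lceil4C_1^2/\varepsilon\rceil$ sets.

*Step 2: choice of a scale.* For $0<\eta\le1$, join two members $A,A'$ of $\mathcal A$ if $|A\cap A'|\ge\eta\Delta$. This graph has degrees at most $NC_1/\eta$. Hence it has at most $F(\eta)m$ nonempty connected vertex sets of size at most $N$, where

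$$F(\eta)=C_1N(N^2C_1/\eta)^N.$$

Put $\delta(\eta)=\varepsilon/(4F(\eta))$, and define

$$\eta_1=1,\qquad \eta_{a+1}=\min\big(\eta_a/2,\ \zeta^2\delta(\eta_a)^2/N^2\big).$$

Call an index *$a$-bad* if it lies in two members with $\eta_{a+1}\Delta\le|A\cap A'|<\eta_a\Delta$. Each index is $a$-bad for at most $N^2$ values of $a$. So for some $a\le a_0=\lceil4N^2/\varepsilon\rceil$, at most $\varepsilon n/4$ indices are $a$-bad. Fix this $a$ and the graph with threshold $\eta_a$. Then delete the $a$-bad indices.

*Step 3: the sets $T_c$.* For an index $i$, consider the subgraph induced by the members of $\mathcal A$ that contain $i$. For a connected vertex set $c$, let $T_c$ consist of the indices $i$ for which $c$ is a component of this subgraph. Then:

- each index lies in at most $N$ sets $T_c$;
- at most $F(\eta_a)m$ of these sets are nonempty;
- each $A\in\mathcal A$ is the disjoint union of the $T_c$ with $c\ni A$.

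As long as some nonempty $T_c$ has fewer than $\delta(\eta_a)\Delta$ remaining indices, delete them all. Each $c$ is treated at most once, so at most $\varepsilon n/4$ indices are lost. Let $V$ be what remains, and discard the empty sets. Then (b) holds with $\delta=\delta(\eta_{a_0})$.

Suppose $i\in T_c\cap T_{c'}$ with $c\ne c'$, and take $A\in c$ and $A'\in c'$. These members are not joined, and $i$ is not $a$-bad. Thus $|T_c\cap T_{c'}|\le|A\cap A'|<\eta_{a+1}\Delta$. As $\sum_{c\ne c'}|T_c\cap T_{c'}|\le N^2n$, we get

$$\|U^TU-I\|_F^2=\sum_{c\ne c'}\frac{|T_c\cap T_{c'}|^2}{|T_c||T_{c'}|}\le\frac{\eta_{a+1}\Delta\,N^2n}{\delta(\eta_a)^2\Delta^2}\le\zeta^2m.$$

This is (c). The range of $U$ contains the indicator of $A\cap V$ for every $A\in\mathcal A$. So (5) bounds both $\|(I-\Pi)H\|_F$ and $\|H(I-\Pi)\|_F$ by $\frac\varepsilon2\sqrt{n\Delta}$, which gives (d). □

**Theorem 1.** *Fix $1\le r<2$ and $0<\mu\le1$, and write $1/\mu=D+\theta$ with $D$ an integer and $0\le\theta<1$. Consider any sequence of real $n\times n$ matrices $G$ of rank at most $m$, with $n/m\to\infty$, unit diagonal, and off-diagonal entries of modulus at most $\mu$. Then*

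$$\liminf\frac m{n^2}S_r(G)\ \ge\ \mu^r\big(D+\theta^{r/2}\big)^2. \tag{6}$$

*For every such $r$ and $\mu$, some sequence of Gram matrices attains equality.*

*Proof.* We may assume that the lower limit is finite and pass to a subsequence that converges to it. Then $S_r(G)\le Cn\Delta$ for some $C\ge1$.

Fix $\rho\in(r,2)$ and $\varepsilon\in(0,1/16)$, and take $L,N$ from Lemma 4. Choose $\kappa>0$ and then $\zeta>0$ such that

$$\kappa^{\rho-r}N^2C\le\varepsilon,\qquad (2N+1)\sqrt C\,\zeta\le\varepsilon,\qquad (N+1)N^2L\sqrt C\,\kappa^{-3}\zeta\le\varepsilon. \tag{7}$$

Apply Lemma 4 with $\Delta$ so large that also $1/(\delta\Delta)\le\varepsilon$.

Put $n_c=|T_c|$, $E=U^TU-I$ and $Q=UU^T$. By (b) and the Cauchy–Schwarz inequality, $\|U\|^2\le N$. The nonzero eigenvalues of $Q$ are eigenvalues of $U^TU$, so

$$\|Q-\Pi\|_F\le\|E\|_F\le\zeta\sqrt m.$$

Let $\hat H_{cc'}$ be the average of $H$ over $T_c\times T_{c'}$. Then $(U^THU)_{cc'}=\sqrt{n_cn_{c'}}\,\hat H_{cc'}$, so $\hat H$ has rank at most $m$. Its diagonal entries $w_c=\hat H_{cc}$ satisfy $|w_c|\le\mu+1/n_c\le\mu+\varepsilon$.

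*Step 1: the $w_c$ split the diagonal of $G$.* By (3) and (d),

$$\|H-\Pi H\Pi\|_*\le\sqrt{2m}\,\varepsilon\sqrt{n\Delta}\le2\varepsilon n.$$

The identity $QHQ-\Pi H\Pi=(Q-\Pi)HQ+\Pi H(Q-\Pi)$ gives

$$\|QHQ-\Pi H\Pi\|_*\le(N+1)\sqrt C\,\zeta n.$$

The entry $(QHQ)_{ii}$ is the sum of $\hat H_{cc'}$ over all $c,c'$ with $i\in T_c\cap T_{c'}$. Summed over $i$, the terms with $c\ne c'$ have total modulus

$$\sum_{c\ne c'}|T_c\cap T_{c'}|\,|\hat H_{cc'}|\le\|E\|_F\|U^THU\|_F\le N\sqrt C\,\zeta n.$$

With (3) and (7), these three estimates give

$$\sum_{i\in V}\Big|1-\sum_{c:\,i\in T_c}w_c\Big|\le3\varepsilon n.$$

Hence at least $(1-4\sqrt\varepsilon)n$ indices satisfy $\sum_{c:\,i\in T_c}|w_c|\ge1-\sqrt\varepsilon$.

Let $\phi(x)=\lfloor x\rfloor+\{x\}^{\rho/2}$, which is continuous and increasing. Numbers $x_c\in[0,1]$ satisfy $\sum x_c^{\rho/2}\ge\phi(\sum x_c)$. Indeed, by concavity, moving mass from the smaller to the larger of two values in $(0,1)$ does not increase the left side. Taking $x_c=|w_c|/(\mu+\varepsilon)$ at each index and summing, we obtain

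$$\sum_cn_c|w_c|^{\rho/2}\ge(1-4\sqrt\varepsilon)\,n\,\mu^{\rho/2}\,\phi\Big(\frac{1-\sqrt\varepsilon}{\mu+\varepsilon}\Big). \tag{8}$$

*Step 2: splitting hardly increases the potential.* We claim that

$$\sum_{c,c'}n_cn_{c'}|\hat H_{cc'}|^\rho\le S_r(G)+2\varepsilon n\Delta. \tag{9}$$

By Jensen's inequality,

$$n_cn_{c'}|\hat H_{cc'}|^r\le\sum_{(i,j)\in T_c\times T_{c'}}|H_{ij}|^r.$$

Call the pair $(c,c')$ *large* if $|\hat H_{cc'}|\ge\kappa$. Each $(i,j)$ lies in at most $N^2$ rectangles $T_c\times T_{c'}$. So the pairs that are not large contribute at most $\kappa^{\rho-r}N^2Cn\Delta\le\varepsilon n\Delta$ to (9).

Let $a_{ij}$ count the large pairs whose rectangle contains $(i,j)$. All entries of $H$ and $\hat H$ lie in $[-1,1]$, so the large pairs contribute at most

$$\sum_{i,j}a_{ij}|H_{ij}|^r\le S_r(G)+\sum_{i,j}(a_{ij}^2-a_{ij}).$$

Put $B_{cc'}=\sqrt{n_cn_{c'}}$ for large pairs and $B_{cc'}=0$ otherwise. Then $(a_{ij})=UBU^T$ and $\sum a_{ij}=\|B\|_F^2$. Therefore

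$$\sum_{i,j}(a_{ij}^2-a_{ij})=\operatorname{tr}\big(B^TEB(I+E)\big)+\operatorname{tr}(B^TBE)\le(N+1)\|E\|_F\|B\|\|B\|_F. \tag{10}$$

Entrywise comparison with $U^THU$ gives $\|B\|_F\le\kappa^{-1}N\sqrt{Cn\Delta}$. For each $c$, Jensen's inequality with (a) and (b) gives $\sum_{c'}n_{c'}\hat H_{cc'}^2\le NL\Delta$. Thus

$$\sum_{c'}B_{cc'}\sqrt{n_{c'}}\le\kappa^{-2}NL\Delta\,\sqrt{n_c}.$$

The same holds for $B^T$, so Schur's test gives $\|B\|\le\kappa^{-2}NL\Delta$. By (7), the right side of (10) is at most $\varepsilon n\Delta$. This proves (9).

*Step 3: the rank.* Apply Lemma 3 to $X_{cc'}=(n_cn_{c'})^{1/\rho}\hat H_{cc'}$. By (8) and (9),

$$(1-4\sqrt\varepsilon)^2\mu^\rho\,\phi\Big(\frac{1-\sqrt\varepsilon}{\mu+\varepsilon}\Big)^2\le\frac m{n^2}S_r(G)+2\varepsilon.$$

Pass to the limit along the sequence, then let $\varepsilon\to0$, and finally let $\rho\to r$. This gives (6).

*Step 4: equality.* Let $q>D$ be prime, and let $q'$ be the largest multiple of $D+1$ not exceeding $q$. Use the $m=(D+1)q$ coordinates $\{0,\dots,D\}\times\mathbb F_q$. For $a\in\mathbb F_q$ and $0\le b<q'$, define a unit vector on the coordinates $(t,a+bt)$, $0\le t\le D$. Its entry is $\sqrt{\theta\mu}$ when $t\equiv b\pmod{D+1}$, and $\sqrt\mu$ otherwise.

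Two of these $n=qq'$ vectors share at most one coordinate, so their inner product lies in $[0,\mu]$. At each coordinate, the $r$th powers of the entries sum to $\Delta\mu^{r/2}(D+\theta^{r/2})$. The Gram matrix therefore satisfies

$$S_r(G)\le n+n\Delta\,\mu^r(D+\theta^{r/2})^2,$$

and $\Delta=q'/(D+1)\to\infty$ as $q\to\infty$. □

For Gram matrices and $\mu=1$, Theorem 1 reduces to the frame potential bound of Ehler and Okoudjou [10], which is attained by repeating an orthonormal basis. For $\mu<1$, the Welch bound and the inequality $|G_{ij}|^r\ge\mu^{r-2}G_{ij}^2$ for $i\ne j$ give only $\mu^r(D+\theta)^2$.

The decomposition in Lemma 4 is analogous to the structure theory of graphs with bounded least eigenvalue, which goes back to Hoffman (see [11]). Here the entries are arbitrary real numbers and the matrix need not be symmetric.

### C. Attainability of the Welch Bound for p ≠ 2

We first give the matching construction at perfect squares.

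**Lemma 5.** *For all integers $D\ge1$ and $K\ge2$, there is a dictionary with $K$ orthonormal blocks, $m=D^2d$, and $dM_{p,p}=1/D$ for all $p\in[1,\infty]$.*

*Proof.* Index the rows by $y\in(\mathbb Z_D^2)^K$. Index the columns of block $k$ by $z=(z_l)_{l\ne k}$ with $z_l\in\mathbb Z_D^2$. For each $t\in\mathbb Z_D$, this column has the entry $D^{-1/2}$ in the row

$$y_k=(0,t),\qquad y_l=z_l+(t,0)\quad(l\ne k).$$

A row meets exactly one column of block $l$ if the first coordinate of $y_l$ is zero, and none otherwise. So each block is orthonormal.

For $l\ne k$, exactly one of the $D$ rows of a column of block $k$ meets block $l$. The same holds with $k$ and $l$ exchanged. Hence $\Phi^T[k]\Phi[l]$ is $1/D$ times a permutation matrix. □

For $D=2$, the columns are edges of a graph and the blocks are induced matchings that cover half of its vertices. Such Ruzsa–Szemerédi graphs are studied in [12], and Lemma 5 is a hypergraph analogue of the hypercube example given there.

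**Theorem 2.** *Let $1\le p\le\infty$, $r=\min(p,p/(p-1))$ and $R\ge1$. Then*

$$\lfloor\sqrt R\rfloor\ \le\ \Lambda_p(R)\ \le\ \lfloor\sqrt R\rfloor+\{\sqrt R\}^{2/r}. \tag{11}$$

*In particular, for $p\ne2$, we have $\Lambda_p(R)=\sqrt R$ if and only if $\sqrt R$ is an integer.*

*Proof.* The lower bound is Lemma 5. For $p=2$, the upper bound follows from Lemma 1.

Let $p\ne2$, let $\lambda\ge1$ have the property in Definition 2, and put $\mu=1/\lambda$. The matrices $G$ of Lemma 1 satisfy $n/m\ge K/R\to\infty$ and

$$\frac m{n^2}S_r(G)\le\frac RK\big(1+(K-1)\mu^r\big)\longrightarrow R\mu^r.$$

Theorem 1 gives $\lfloor\lambda\rfloor+\{\lambda\}^{r/2}\le\sqrt R$. The left side is an increasing function of $\lambda$ with inverse $x\mapsto\lfloor x\rfloor+\{x\}^{2/r}$. This proves (11). The last assertion follows because $2/r>1$. □

The proof uses only the identity $\Phi^\dagger[k]\Phi[k]=I_d$. The upper bound therefore remains true if the pseudo-inverses are replaced by arbitrary left inverses, chosen to make the constant as small as possible.

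**Corollary 1.** *If $R$ is a positive integer that is not a perfect square, then $\Lambda_p(R)<\Lambda_2(R)$ for every $p\ne2$.*

*Proof.* Combine Theorem 2 and Lemma 2. □

For example, $\Lambda_2(5)=2.236\ldots$, whereas $\Lambda_1(5)$ and $\Lambda_\infty(5)$ lie between $2$ and $2.056$.

### D. Exact Measurement Threshold for the Recovery Condition

Condition (2) is the strict inequality $dM_{p,p}<1/(2s-1)$. Lemma 5 meets it with $m/d=(2s)^2$. We now reduce this ratio to any number above $(2s-1)^2$, when $s\ge2$.

We give each column one additional small entry and arrange the columns in levels. The small entry of a column overlaps another block only where an earlier level has left enough slack. Extra rows are needed only at the ends of the chain of levels. The idea of starting such a chain from its boundary comes from spatial coupling [13].

**Lemma 6.** *For all integers $D\ge3$ and $h\ge1$, there is $\mu<1/D$ with the following property. For every $K\ge2$, some dictionary with $K$ orthonormal blocks has*

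$$\frac md=D^2\Big(1+\frac{D^2}h\Big),\qquad dM_{p,p}\le\mu\quad\text{for all }p\in[1,\infty].$$

*Proof.* Put $\delta_0=1$ and $\delta_{j+1}=\delta_j^2/(64D^3)$, so that

$$\sqrt{D\delta_{j+1}}=\frac{\delta_j}{8D}. \tag{12}$$

*Step 1: the alphabet.* Let $\Omega$ have $D^3$ symbols. Among them, $0,\dots,D^2-1$ are *heavy*, $\bar0,\dots,\overline{D-1}$ are *light*, and the others are *blank*. For $0\le v,t<D$, put

$$u(v,t)=Dt+\big((v+t)\bmod D\big).$$

This is a bijection onto the heavy symbols, and $\sum_tu(v,t)=D(D^2-1)/2$ for each $v$.

Partition $\Omega$ into sets $\Omega_0,\dots,\Omega_{D-1}$ of size $D^2$. Let $\pi_t$ be a permutation of $\Omega$ that maps $\Omega_t$ onto the heavy symbols. Call $\omega\in\Omega_t$ *$v$-safe* if $\pi_t(\omega)>u(v,t)$. Since $D\ge3$, the number of $v$-safe symbols is

$$\sum_t\big(D^2-1-u(v,t)\big)=\frac{D(D^2-1)}2\ge D^2+D.$$

There are exactly $D^2+D$ nonblank symbols. So we can choose a permutation $\tau_v$ of $\Omega$ such that $\tau_v(\omega)$ is blank whenever $\omega$ is not $v$-safe.

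*Step 2: the dictionary.* The rows are pairs $(a,y)$ with $0\le a<h+D^2$ and $y\in\Omega^K$. The columns of block $k$ are triples $(j,v,z)$ with $1\le j\le h$, $0\le v<D$, and $z=(z_l)_{l\ne k}\in\Omega^{K-1}$. We call $j$ the *level*. Counting rows and columns gives the stated ratio $m/d$.

The column $(j,v,z)$ has $D+1$ nonzero entries:

- for each $0\le t<D$, a heavy entry $\sqrt{(1-\delta_j)/D}$ in the row with $a=j+u(v,t)$, $y_k=u(v,t)$ and $y_l=\pi_t(z_l)$ for $l\ne k$;
- a light entry $\sqrt{\delta_j}$ in the row with $a=j-1$, $y_k=\bar v$ and $y_l=\tau_v(z_l)$ for $l\ne k$.

In a given row $(a,y)$, block $l$ has at most one nonzero entry. If $y_l$ is heavy, it can only be a heavy entry of level $a-y_l$. If $y_l$ is light, it can only be a light entry of level $a+1$. If $y_l$ is blank, there is none. The columns have unit norm, so the blocks are orthonormal.

*Step 3: the incoherence.* Fix a column $(j,v,z)$ of block $k$ and a block $l\ne k$. Let $\Sigma$ be the sum of the inner products of this column with all columns of block $l$. These products are nonnegative. We bound $\Sigma$ row by row, with $t$ defined by $z_l\in\Omega_t$.

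In the heavy rows with index $t'\ne t$, the symbol $y_l=\pi_{t'}(z_l)$ is not heavy. There, block $l$ can only have light entries, of level at least $j+1$. By (12), these rows together contribute at most $\delta_j/(8D)$.

In the heavy row with index $t$, block $l$ can only have a heavy entry, of level

$$j'=j+u(v,t)-\pi_t(z_l).$$

This row contributes $\sqrt{(1-\delta_j)(1-\delta_{j'})}/D$ if $1\le j'\le h$, and zero otherwise.

If $z_l$ is not $v$-safe, the light row contributes nothing. Then

$$\Sigma\le\frac{1-\delta_j/2}D+\frac{\delta_j}{8D}\le\frac{1-\delta_j/4}D.$$

If $z_l$ is $v$-safe, then $j'\le j-1$. The light row contributes at most $\sqrt{\delta_j}\le\delta_{j-1}/(8D)$, by (12). Then

$$\Sigma\le\frac{1-\delta_{j-1}/2}D+\frac{\delta_j}{8D}+\frac{\delta_{j-1}}{8D}\le\frac{1-\delta_{j-1}/4}D.$$

In both cases $\Sigma\le\mu:=(1-\delta_h/4)/D$, which does not depend on $K$. Exchanging $k$ and $l$, we see that all row sums and column sums of the nonnegative matrix $\Phi^T[k]\Phi[l]$ are at most $\mu$. By Schur's test, so is each of its $p\to p$ norms. □

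**Theorem 3.** *Let $s\ge2$ be an integer, $D=2s-1$ and $R\ge1$.*

*(i) If $R>D^2$, then for every $K$ there is a dictionary with $K$ orthonormal blocks, of some length $d$, with $m\le Rd$, that satisfies (2) for all $p\in[1,\infty]$.*

*(ii) If $R<D^2$ and $K\ge R(D^2-1)/(D^2-R)$, then no dictionary with $K$ full-column-rank blocks and $m\le Rd$ satisfies (2), for any $d$ and $p$.*

*Proof.* For (i), use Lemma 6 with $h\ge D^4/(R-D^2)$. For (ii), the second inequality in (4) and the assumption on $K$ give

$$(dM_{p,p})^2\ge\frac{K-R}{R(K-1)}\ge\frac1{D^2}.\qquad\square$$

Part (ii) is the Welch bound, and the new content is part (i). Lemma 6 also shows that the left inequality in (11) is strict whenever $R>9$ is not a perfect square. For these $R$ and for $p\ne2$, the value $\Lambda_p(R)$ lies strictly between $\lfloor\sqrt R\rfloor$ and $\sqrt R$.

## III. Conclusion

We studied the (p,p)-block mutual incoherence of [2] for arbitrarily many full-column-rank blocks of free length, with $m/d\le R$. For $p\ne2$, the Welch bound is tight exactly when $R$ is a perfect square, and (11) gives an explicit gap at every other $R$. This follows from the sharp potential inequality (6). For every $p$ and $s\ge2$, the threshold on $m/d$ for guaranteeing $s$ active blocks by (2) is exactly $(2s-1)^2$.

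We have not determined $\Lambda_p(R)$ exactly between consecutive squares. Theorem 1 is sharp, so a better upper bound must use more of the block structure than Lemma 1 retains. The block lengths in our constructions are exponential in $K$, and we have not tried to minimize them.
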